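\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\HS{\mathrm{HS}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Sharp bounds for the irreducibility coefficient\\ of stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} The irreducibility coefficient $\gamma$ of a stochastic game with $n$ states is the worst-case probability of reaching a prescribed state within $n$ steps. We ask how large it can be. A deterministic cycle has $\gamma=1$, while independent uniform sampling has $\gamma\approx1-1/e$. We prove that the second value can be exceeded only to the extent that the transitions are deterministic. If $\kappa$ is the average column maximum of the transition matrix under some stationary policy pair, then $1-\gamma\ge e^{-1}(1-\kappa)^{C}$. This is sharp for every $\kappa$, up to the absolute constant $C$. We also prove that a Markov chain with $\kappa=o(1)$ visits on average at most $n(1-e^{-t/n})+o(n)$ states in $t$ steps, from any initial state. Nothing is assumed about reversibility, mixing, or the invariant law.

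\medskip
{\bf Key words:} Stochastic game; irreducibility coefficient; nonreversible Markov chain; hitting time; risk-sensitive average criterion.

\section{Introduction}

The long-run analysis of stochastic games \cite{S53} often rests on a recurrence condition. Under the risk-sensitive average criterion, such conditions yield the existence of saddle points \cite{BG14,BR17}. For algorithms, they have to be made quantitative \cite{AGNT,CI14}. Chen, Guo, Guo and Zhang \cite{CGGZ} did this through the \emph{irreducibility coefficient} $\gamma$. It is the smallest probability, over all policies, initial states and target states, of hitting the target within $n$ steps, where $n$ is the number of states. Their Theorem 4.1 produces $\ve$-saddle points when the risk-sensitive parameter $\theta$ and the span $M_c$ of the cost satisfy
\begin{equation}\label{range}
\theta\, n M_c<-\ln(1-\gamma).
\end{equation}
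This leads to the question of how large $\gamma$ can be. A deterministic cycle through all states has $\gamma=1$, and independent uniform sampling has $\gamma=1-(1-1/n)^n$. Can a system in which every step is highly random still circulate well enough to beat independent sampling by a fixed margin?

We describe the closest existing works. For a single Markov chain and a general horizon $t$, the same worst-case probability is the payoff in the surveillance game of Duan, Paccagnan and Bullo \cite{DPB}. They proved the upper bound $t/n$, which is trivial at $t=n$. For reversible chains, a comparison with independent sampling comes from the classical representation of stationary hitting times as mixtures of exponentials \cite[Chapter 3]{AF}. This representation fails without reversibility. For general chains, Levene and Loizou \cite{LL02} showed that the mean hitting time of a target drawn from the invariant law is at least about $n/2$, the value for the cycle; see also \cite{H12}. Norris, Peres and Zhai \cite{NPZ} bounded the probability of seeing a new state at a given time $t>n$. Dubroff and Kahn \cite{DK} proved that a chain with small transition probabilities is exponentially unlikely to visit \emph{all} states in linear time. To our knowledge, the largest possible value of $\gamma$, or of the expected fraction of visited states, has not been determined for such chains.

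We measure determinism by the average column maximum $\kappa$ of the transition matrix, which is at most the largest transition probability. First, we show that when $\kappa$ is small, a typical state is almost the best starting point for later visits to itself (see Proposition \ref{weak}). This property is our substitute for reversibility. Second, we deduce that for every Markov chain, every initial state $x$ and every $t$,
$$
\EE_x\big|\{X_1,\dots,X_t\}\big|\le n\big(1-e^{-t/n}+C\kappa^{1/9}\big)
$$
(see Theorem \ref{thm-range}). Third, for the irreducibility coefficient we obtain the sharper bound
$$
1-\gamma\ge e^{-1}(1-\kappa)^C
$$
(see Theorem \ref{thm-main} and Corollary \ref{cor-game}). Finally, we give examples with $1-\gamma\le e^{-1}(1-\kappa)^{1/10}$. In particular, the supremum of $\gamma$ over all games with transition probabilities at most $p$ is $1-1/e+\Theta(p)$. We do not determine the best $C$, and we do not claim that the exponent $1/9$ is optimal.

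Section 2 defines the two coefficients. Sections 3 and 4 contain the two theorems, and Section 5 contains the examples.

\section{The game model}

Consider a two-person stochastic game with a state space $E$ of cardinality $n$, finite action sets $A(i)$ and $B(i)$, and transition function $P(j|i,a,b)$. Let $\PP_i^{\pi,\sigma}$ be the law of the state process $\{X_l\}$ started at $i$ under the policies $\pi$ and $\sigma$, and put $\tau_j:=\inf\{l\ge1: X_l=j\}$. The irreducibility coefficient of \cite[Definition 3.2]{CGGZ} is
$$
\gamma:=\min_{i,j\in E}\ \inf_{\pi,\sigma}\ \PP_i^{\pi,\sigma}(\tau_j\le n).
$$
A stationary policy pair $(\varphi,\psi)$ makes $\{X_l\}$ a Markov chain with transition matrix
$P^{\varphi,\psi}(i,j):=\sum_{a,b}\varphi(a|i)\psi(b|i)P(j|i,a,b)$.

\begin{defn}
Let $Q$ be a stochastic matrix on $E$, and let $\PP_i$ be the law of its chain started at $i$. Set
$$
\gamma(Q):=\min_{i,j\in E}\PP_i(\tau_j\le n),\qquad
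\kappa(Q):=\frac1n\sum_{j\in E}\max_{i\in E}Q(i,j).
$$
The \emph{concentration coefficient} of the game is $\kappa:=\min_{\varphi,\psi}\kappa(P^{\varphi,\psi})$, the minimum being over stationary policy pairs.
\end{defn}

\begin{rem}
We have $1/n\le\kappa(Q)\le\max_{i,j}Q(i,j)$, and $\kappa(Q)=1$ only for permutation matrices. Also $\kappa(Q)\le{\rm rank}(Q)/n$. Indeed, among the bases of the row space formed by rows of $Q$, take one of maximal volume. By Cramer's rule, every row has coordinates in $[-1,1]$ in this basis, so it is dominated by the sum of the basis rows. The number $\ln(n\kappa(Q))$ is known in information theory as the maximal leakage of $Q$ \cite{IWK}.
\end{rem}

Since $\gamma\le\gamma(P^{\varphi,\psi})$ for every stationary pair, it suffices to study a single stochastic matrix $Q$. From now on we write
$$
q_j:=\max_{i\in E}Q(i,j),\qquad L:=\sum_{j\in E}q_j=n\kappa(Q)\ge1 .
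$$
The letter $C$ denotes a positive absolute constant, which may change from line to line.

\section{On the number of visited states}

In this section we compare an arbitrary chain with independent sampling. Until Theorem \ref{thm-range}, we assume that $Q$ is irreducible, with invariant law $\mu$.

Equip the real functions on $E$ with the inner product $\la f,g\ra:=\sum_i\mu_if(i)g(i)$. Norms and adjoints refer to this inner product. Every stochastic matrix with invariant law $\mu$ has operator norm at most one. Put $e_x:={\bf 1}_{\{x\}}/\mu_x$, so that $\la e_x,f\ra=f(x)$. The Hilbert--Schmidt norm of $Q$ satisfies
\begin{equation}\label{hs}
\|Q\|_{\HS}^2=\sum_{i,j}\frac{\mu_iQ(i,j)^2}{\mu_j}\le\sum_jq_j\sum_i\frac{\mu_iQ(i,j)}{\mu_j}=L .
\end{equation}
The matrices $Q$ and $Q^*$ have the same Dirichlet form
$$
\cE(f):=\la f,(I-Q)f\ra=\frac12\sum_{i,j}\mu_iQ(i,j)(f(i)-f(j))^2 .
$$
Since $\|Q\|\le1$,
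\begin{equation}\label{dir}
\cE(f)\le2\|f\|^2\qquad\text{and}\qquad\|f-Qf\|^2\le2\cE(f).
\end{equation}
Let ${\bf 1},f_1,\dots,f_{n-1}$ be an orthonormal eigenbasis of $(Q+Q^*)/2$, where $f_k$ has eigenvalue $1-s_k$ with $s_k=\cE(f_k)>0$. For $f\perp{\bf 1}$, set $\|f\|_{-1}^2:=\sum_k\la f,f_k\ra^2/s_k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
|\la f,u\ra|\le\|f\|_{-1}\,\cE(u)^{1/2}\quad\text{for all }u .
\end{equation}
We shall use the two squared Euclidean distances
$$
\varrho(x,y):=\|Q^*(e_x-e_y)\|_{-1}^2,\qquad\varrho^*(x,y):=\|Q(e_x-e_y)\|_{-1}^2 .
$$
They are effective resistances, smoothed by one step of the chain. The first lemma is in the spirit of Foster's theorem, as applied to graphs of large degree in \cite{NP}.

\begin{lem}\label{foster}
We have $\sum_{x,y}\mu_xQ(x,y)\varrho(x,y)\le80L$, and the same bound holds for $\varrho^*$.
\end{lem}
\begin{proof}
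Since $\varrho(x,y)=\sum_k(Qf_k(x)-Qf_k(y))^2/s_k$, the sum equals $2\sum_k\cE(Qf_k)/s_k$. By (\ref{dir}),
$$
\cE(Qf)^{1/2}\le\cE(f)^{1/2}+\sqrt2\,\|f-Qf\|\le3\,\cE(f)^{1/2},
$$
so every ratio $\cE(Qf_k)/s_k$ is at most $9$. By (\ref{hs}), at most $4L$ indices have $s_k<1/2$. For the other indices the ratio is at most $4\|Qf_k\|^2$, and these bounds add up to at most $4L$. The total is therefore at most $2(36L+4L)$. For $\varrho^*$, replace $Qf_k$ by $Q^*f_k$.
\end{proof}

Next we introduce a random horizon. Fix $\beta\in[1/2,1)$. At each step, independently of everything else, a clock ticks with probability $1-\beta$. Let $N_r$ be the time of the $r$th tick, with $N_0:=0$, and define
$$
G_r:=\sum_{l\ge0}\PP(N_r>l)\,Q^l,\qquad U_r:=G_rQ .
$$
Thus $U_r(x,j)$ is the expected number of visits to $j$ at times $1,\dots,N_r$, starting from $x$. The proof of the next lemma is a standard resolvent estimate; see \cite{KLO}.

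\begin{lem}\label{sector}
If $f,g\perp{\bf 1}$, then $|\la g,G_rf\ra|\le2r\|f\|_{-1}\|g\|_{-1}$.
\end{lem}
\begin{proof}
Let $R:=(I-\beta Q)^{-1}$ and $J:=(1-\beta)QR=\EE[Q^{N_1}]$. Splitting time at the ticks gives $G_r=\sum_{k=0}^{r-1}RJ^k$. For $u=Rf$, (\ref{dual}) yields
$$
(1-\beta)\|u\|^2+\beta\cE(u)=\la f,u\ra\le\|f\|_{-1}\cE(u)^{1/2}.
$$
Hence $\cE(Rf)^{1/2}\le2\|f\|_{-1}$ and $(1-\beta)\|Rf\|^2\le2\|f\|_{-1}^2$. The same bounds hold for $R^*$. The first bound and (\ref{dual}) give $|\la g,Rf\ra|\le2\|f\|_{-1}\|g\|_{-1}$. For $k\ge1$, the second bound gives
$$
|\la g,RJ^kf\ra|=(1-\beta)\,|\la R^*g,QJ^{k-1}Rf\ra|\le2\|f\|_{-1}\|g\|_{-1}.
$$
Summing over $k$ proves the lemma.
\end{proof}

On a deterministic cycle, the state $j$ is the worst starting point for a later visit to $j$. The following proposition says that when $\kappa(Q)$ is small, it is almost the best one for most $j$.

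\begin{prop}\label{weak}
For $r\ge1$, let $\ve_{r,j}:=\max_{x}U_r(x,j)-U_r(j,j)$. Then for all $\delta>0$ and $\bar\mu>0$,
$$
\mu\{j:\ \mu_j\le\bar\mu,\ \ve_{r,j}>\delta\}\le\frac{2000\,r\bar\mu L}{\delta}.
$$
\end{prop}
\begin{proof}
Let $D$ be the set in question. Put $c_l:=\PP(N_r\ge l)$, which is nonincreasing with $c_0=c_1=1$. Define
$$
M:=U_r-Q=\sum_{l\ge2}c_lQ^l,\qquad g_y:=\max_xM(x,y),\qquad h(x,y):=\frac{g_y-M(x,y)}{\mu_y}\ge0 .
$$
Then
\begin{equation}\label{eh}
\ve_{r,y}\le\mu_yh(y,y)+q_y .
\end{equation}
We bound $h(y,y)$ in four steps.

{\bf Step 1:} The best starting point for $j$ is also good for the predecessors of $j$.

Choose $x_j$ with $M(x_j,j)=g_j$, and let
$$
z_j:=2q_j+\sum_y\mu_yQ(y,j)\,h(x_j,y).
$$
Since $c_l$ is nonincreasing, $MQ\ge M-Q^2$ entrywise. Moreover $Q^2(x_j,j)\le q_j$. Hence $z_j\le3q_j+\sum_yg_yQ(y,j)-g_j$. On summing over $j$, the terms containing $g$ cancel, and
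\begin{equation}\label{zsum}
\sum_jz_j\le3L .
\end{equation}

{\bf Step 2:} For each $j$, there is a linear order $\preceq$ on $D$, depending on $j$, such that
\begin{equation}\label{order}
\sum_{y'\in D:\ y\preceq y'}\mu_{y'}Q(y',j)\,h(y,y')\le z_j\qquad\forall y\in D .
\end{equation}

Let $D'\subset D$ be nonempty, and put $\phi:=Q(\cdot,j){\bf 1}_{D'}$, so that $0\le\phi\le q_j$. The function
$$
(I+Q+M)\phi(x)=\EE_x\sum_{l\ge0}c_l\,\phi(X_l)
$$
attains its maximum at some $y\in D'$. This follows from the strong Markov property at the entrance time of $D'$, because $c_l$ is nonincreasing. Therefore $M\phi(x_j)\le M\phi(y)+2q_j$. Since $h\ge0$, this gives
$$
\sum_{y'\in D'}\mu_{y'}Q(y',j)h(y,y')\le2q_j+\sum_{y'\in D'}\mu_{y'}Q(y',j)h(x_j,y')\le z_j .
$$
Start with $D'=D$, declare this $y$ to be the least element, remove it, and repeat. The resulting order satisfies (\ref{order}).

{\bf Step 3:} For all states $y_1,y_2,y_3$,
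\begin{equation}\label{triple}
h(y_2,y_2)\le h(y_1,y_2)+h(y_2,y_3)+r\big(\varrho(y_1,y_2)+\varrho^*(y_2,y_3)\big).
\end{equation}

Conditioning on whether the clock ticks at the first step gives $c_{l+2}=\beta\PP(N_r>l)+(1-\beta)\PP(N_{r-1}>l)$. Thus $M=QG'Q$ with $G':=\beta G_r+(1-\beta)G_{r-1}$. Since $M(x,y)/\mu_y=\la e_x,Me_y\ra$, we have
\begin{align*}
&h(y_2,y_2)-h(y_1,y_2)-h(y_2,y_3)+h(y_1,y_3)\\
&\qquad=-\big\la Q^*(e_{y_2}-e_{y_1}),\,G'Q(e_{y_2}-e_{y_3})\big\ra
\le2r\sqrt{\varrho(y_1,y_2)\,\varrho^*(y_2,y_3)},
\end{align*}
where the inequality is Lemma \ref{sector}. As $h(y_1,y_3)\ge0$, we get (\ref{triple}).

{\bf Step 4:} We average (\ref{triple}) over increasing triples.

Let $F_j:=\sum_{y\in D}\mu_yQ(y,j)$, so that $\sum_jF_j=\mu(D)$. If $F_j>0$, let $\xi_1,\xi_2,\xi_3$ be independent, with law $\mu_yQ(y,j)/F_j$ on $D$. The event $\mathcal A:=\{\xi_1\preceq\xi_2\preceq\xi_3\}$ has probability at least $1/6$. By (\ref{order}),
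$$
F_j\,\EE[h(\xi_1,\xi_2);\mathcal A]\le z_j,\qquad F_j\,\EE[h(\xi_2,\xi_3);\mathcal A]\le z_j .
$$
For independent copies of a random vector, the mean squared distance between them is at most twice the mean squared distance to any fixed point. Hence $\EE\varrho(\xi_1,\xi_2)\le2\EE\varrho(\xi_2,j)$ and $\EE\varrho^*(\xi_2,\xi_3)\le2\EE\varrho^*(\xi_2,j)$. Also, (\ref{eh}) gives $\delta/\bar\mu\le h(y,y)+q_y/\mu_y$ for $y\in D$. Combining these facts with (\ref{triple}), we obtain
$$
\frac{\delta F_j}{6\bar\mu}\le\sum_{y\in D}Q(y,j)q_y+2z_j+2r\sum_{y\in D}\mu_yQ(y,j)\big(\varrho(y,j)+\varrho^*(y,j)\big).
$$
This is trivially true when $F_j=0$. Summing over $j$ and using (\ref{zsum}) and Lemma \ref{foster}, we find $\delta\mu(D)/(6\bar\mu)\le L+6L+320rL\le327rL$.
\end{proof}

We can now prove the main result of this section. Irreducibility is no longer assumed.

\begin{thm}\label{thm-range}
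For every stochastic matrix $Q$ on $n$ states, every $x\in E$ and every integer $t\ge1$,
$$
\frac1n\sum_{j\in E}\PP_x(\tau_j\le t)\le1-e^{-t/n}+C\kappa(Q)^{1/9}.
$$
\end{thm}
\begin{proof}
Let $\delta:=\kappa(Q)^{1/8}$ and $r:=\lceil\delta^{-2}\rceil\le2\delta^{-2}$. The claim is trivial if $\delta>1/2$ or $t>n\ln(1/\delta)$. If $t<2r$, the left side is at most $t/n\le4\delta^{-2}\kappa(Q)\le4\delta$, and the claim holds again. We exclude these three cases.

{\bf Step 1:} We pass to an irreducible chain and discard some states.

Let $\alpha:=\delta/t$ and $Q'(i,j):=(1-\alpha)Q(i,j)+\alpha{\bf 1}_{\{j=x\}}$. Restrict $Q'$ to the set $E'$ consisting of $x$ and the states reachable from $x$. There it is irreducible, and its invariant law is
$$
\mu=\alpha\sum_{l\ge0}(1-\alpha)^lQ^l(x,\cdot).
$$
Its column maxima $q_j'$ add up to at most $(1-\alpha)L+\alpha\le L$. Take $\beta:=1-r/t$, so that $\EE N_r=t$ and ${\rm Var}\,N_r\le t^2/r\le\delta^2t^2$. Below, $U_k$, $\ve_{k,j}$ and $\PP'$ refer to $Q'$. Define
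\begin{align*}
D_1&:=\{j\in E':\ q_j'>\delta\ \text{ or }\ \mu_j>1/(\delta n)\},\\
D_2&:=\{j\in E'\setminus D_1:\ \ve_{k,j}>\delta\text{ for some }1\le k\le r\}.
\end{align*}
Call the other states of $E'$ good. We have $|D_1|\le L/\delta+\delta n\le2\delta n$. Proposition \ref{weak} gives $\mu(D_2)\le2000r^2\kappa(Q)/\delta^2\le8000\delta^2$. Since $(1-\alpha)^t\ge1/2$, the formula for $\mu$ yields
\begin{equation}\label{bad}
\sum_{j\in D_1\cup D_2}\PP_x(\tau_j\le t)\le|D_1|+\sum_{l=1}^tQ^l(x,D_2)\le|D_1|+\frac{2\mu(D_2)}{\alpha}\le C\delta(n+t).
\end{equation}

{\bf Step 2:} With $\lambda:=(1-\delta)^{-2}$, every good state $j$ satisfies
\begin{equation}\label{poisson}
\PP_x'(\tau_j>N_r)\ge e^{-\lambda U_r(x,j)} .
\end{equation}

Suppose that the chain is at $y$ and that $k$ ticks remain, where $1\le k\le r$. Let $Y$ be the next state and $k'$ the next number of remaining ticks. These two variables are independent. Put $q:=Q'(y,j)\le\delta$ and $u:=\EE[U_{k'}(Y,j)\mid Y\ne j]$. Since $j$ is good, $\EE\,U_{k'}(j,j)\ge u-\delta$. Hence
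$$
U_k(y,j)=q\big(1+\EE\,U_{k'}(j,j)\big)+(1-q)u\ge u+(1-\delta)q .
$$
Jensen's inequality and the bound $1-q\ge e^{-q/(1-\delta)}$ now give
$$
\EE\big[{\bf 1}_{\{Y\ne j\}}e^{-\lambda U_{k'}(Y,j)}\big]\ge(1-q)e^{-\lambda u}\ge e^{-\lambda U_k(y,j)} .
$$
Let $k_l$ be the number of ticks remaining after step $l$, with $k_0=r$. We have shown that ${\bf 1}_{\{\tau_j>l\}}\exp(-\lambda U_{k_l}(X_l,j))$, stopped at $N_r$, is a bounded submartingale. Since $U_0=0$, optional stopping gives (\ref{poisson}).

{\bf Step 3:} We sum over the states.

We have $\sum_jU_r(x,j)=t$ and $\lambda\le1+6\delta$. Thus (\ref{poisson}) and concavity imply
$$
\sum_{j\text{ good}}\PP_x'(\tau_j\le N_r)\le n(1-e^{-\lambda t/n})\le n(1-e^{-t/n})+6\delta n .
$$
At most one new state is visited at each step. So replacing $N_r$ by $t$ increases the left side by at most $\EE(t-N_r)^+\le\delta t$. The chains of $Q$ and $Q'$ can be coupled to agree up to time $t$ with probability at least $1-\delta$. So replacing $\PP'$ by $\PP$ increases it by at most $\delta n$. Together with (\ref{bad}), this gives
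$$
\frac1n\sum_{j}\PP_x(\tau_j\le t)\le1-e^{-t/n}+C\delta\big(1+\ln(1/\delta)\big).
$$
The last term is at most $C\delta^{8/9}$.
\end{proof}

\begin{rem}
Independent uniform sampling shows that the term $1-e^{-t/n}$ cannot be lowered. The Markov property is essential. Sampling without replacement has one-step probabilities at most $n^{-1/2}$ during its first $n-\sqrt n$ steps, and it visits a new state at each of them.
\end{rem}

\section{On the largest value of the irreducibility coefficient}

Theorem \ref{thm-range} already implies $\gamma(Q)\le1-1/e+C\kappa(Q)^{1/9}$. In this section we find the correct dependence on $\kappa(Q)$. If $\gamma(Q)>0$ then $Q$ is irreducible, so we assume irreducibility again.

Let $\Pi$ be the matrix whose rows all equal $\mu$. Define
$$
Q_0:=Q-\Pi,\qquad W:=(I-Q_0)^{-1}-I,\qquad H(i,j):=\EE_i\tau_j .
$$
Here $I+W$ is the fundamental matrix of Kemeny and Snell \cite{KS}, and $\mu W=0$ and $(I-Q)W=Q_0$. The identity $H(j,j)=1/\mu_j$ and a first-step decomposition show that $\mu_jH(\cdot,j)+W(\cdot,j)$ is $Q$-harmonic, hence constant. This gives the classical formulas
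\begin{equation}\label{HW}
\mu_jH(i,j)=1+W(j,j)-W(i,j),\qquad\mu_j\EE_\mu\tau_j=1+W(j,j).
\end{equation}
Set
$$
m_j:=\min_iH(i,j),\qquad\overline m_j:=\max_iH(i,j),\qquad\ve_j:=1-\mu_jm_j\in[0,1).
$$
We have $U_1=(1-\beta)^{-1}\Pi+Q_0(I-\beta Q_0)^{-1}$, and the second term tends to $W$ as $\beta\uparrow1$. Hence $\ve_{1,j}\to\ve_j$ by (\ref{HW}), and Proposition \ref{weak} yields
\begin{equation}\label{weak2}
\mu\{j:\ \mu_j\le\bar\mu,\ \ve_j>\delta\}\le2000\,\bar\mu L/\delta .
\end{equation}
Integrating (\ref{weak2}) to bound $\sum_j\ve_j$ would lose a logarithm. We shall arrange that only $\sum_j\ve_j^{3/2}$ is needed.

We begin with a bound for the stationary initial law. Its proof uses the variational formula for the inverse of a nonsymmetric operator; see \cite{KLO}. Write $\hat e_j:=\sqrt{\mu_j}\,e_j$. These vectors form an orthonormal basis, and $\la\hat e_j,T\hat e_j\ra=T(j,j)$ for every matrix $T$.

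\begin{lem}\label{kemeny}
We have $\sum_j\max\{-W(j,j),0\}\le15L$.
\end{lem}
\begin{proof}
Let $Y:=(Q_0+Q_0^*)/2$, $\Omega:=(Q_0-Q_0^*)/2$ and $S:=I-Y$. Then $S$ is positive definite, $\|Y\|\le1$, and $\|Y\|_{\HS}^2+\|\Omega\|_{\HS}^2\le L$ by (\ref{hs}). Let $u:=(I+W)\hat e_j=(S-\Omega)^{-1}\hat e_j$, so that $1+W(j,j)=\la u,Su\ra$. For every $g$,
\begin{align}
2\la\hat e_j,g\ra=2\la u,(S+\Omega)g\ra
&\le\la u,Su\ra+\la(S+\Omega)g,S^{-1}(S+\Omega)g\ra\notag\\
&=1+W(j,j)+\la g,Sg\ra+\la\Omega g,S^{-1}\Omega g\ra .\label{var}
\end{align}
Let $\mathcal V$ be the span of the eigenvectors of $Y$ with eigenvalue above $1/2$. Its dimension is at most $4L$. Let $\Xi$ be the orthogonal projection onto $\Omega\mathcal V$, and take $g:=(I-\Xi)\hat e_j$. Then $\Omega g\perp\mathcal V$, so the last term of (\ref{var}) is at most $2\|\Omega g\|^2$. Moreover, $\la\hat e_j,g\ra=\|g\|^2=1-\|\Xi\hat e_j\|^2$, and
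$$
\la g,Yg\ra\ge Y(j,j)-2\|\Xi\hat e_j\|\,\|Y\hat e_j\|-\|\Xi\hat e_j\|^2\ge-\mu_j-2\|\Xi\hat e_j\|^2-\|Y\hat e_j\|^2 .
$$
Substituting into (\ref{var}), we get
$$
-W(j,j)\le\mu_j+3\|\Xi\hat e_j\|^2+\|Y\hat e_j\|^2+2\|\Omega(I-\Xi)\hat e_j\|^2 .
$$
The right side is nonnegative, and its sum over $j$ is at most $1+12L+2L$.
\end{proof}

\begin{prop}\label{rigid}
There is an absolute constant $C_0\ge1$ with the following property. If $n\ge8$, $1/n\le s\le2/n$ and $1-\gamma(Q)<(1-s)^n$, then
$$
\sum_j(1-\mu_j/s)^+\le C_0L .
$$
\end{prop}
\begin{proof}
The Markov property gives
\begin{equation}\label{tail}
\PP_i(\tau_j>kn)\le(1-\gamma(Q))^k\qquad\forall i,j\in E,\ k\ge0 .
\end{equation}
Since $\gamma(Q)>1/2$, it follows that $\overline m_j\le2n$. Hence $w_j:=\mu_j/s\ge1/4$. Let $\Delta:=\sum_j(1-w_j)^+$. Since $\sum_jw_j=1/s\le n$,
\begin{equation}\label{excess}
\sum_j(w_j-1)^+\le\Delta .
\end{equation}
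By (\ref{weak2}) with $\bar\mu=2s$, at most $CL/\delta$ states satisfy both $w_j\le2$ and $\ve_j>\delta$. Multiplying by $\frac32\sqrt\delta$ and integrating over $(0,1)$, we get
\begin{equation}\label{32}
\sum_{j:\,w_j\le2}\ve_j^{3/2}\le CL .
\end{equation}
We now prove $\Delta\le CL$ in three steps.

{\bf Step 1:} Let $d_j:=1-sm_j$ and $o_j:=s(\overline m_j-m_j)$. We show that $d_j>0$ and
\begin{equation}\label{osc}
o_j\le8\sqrt{d_j}.
\end{equation}

Omit the index $j$, and start the chain at a state $x$ with $H(x,j)=\overline m$. Let $\zeta_l:=\EE_x(\tau-l)^+$. Then $\zeta_0=\overline m$, and
$$
\zeta_{l+1}=\zeta_l-\PP_x(\tau>l),\qquad m\,\PP_x(\tau>l)\le\zeta_l\le\overline m\,\PP_x(\tau>l).
$$
Thus $\zeta_{l+1}\ge(1-1/m)\zeta_l$ for all $l$. Put $y:=(\overline m-m)/2<n$, $m':=m+y$ and $k:=\lfloor y\rfloor+1\le n$. For $l<k$ we have $\zeta_l\ge\overline m-l\ge m'$, and so $\zeta_{l+1}\ge\zeta_l-1\ge(1-1/m')\zeta_l$. Therefore
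$$
(1-s)^n>\PP_x(\tau>n)\ge\zeta_n/\zeta_0\ge(1-1/m)^{n-k}(1-1/m')^k .
$$
In particular $1/m>s$, that is, $d>0$. If $d>1/2$, then (\ref{osc}) holds because $o\le4$. Otherwise $m\ge n/4\ge2$, and taking logarithms gives
$$
\frac{y^2}{mm'}\le k\ln\frac{1-1/m'}{1-1/m}\le n\ln\frac{1-s}{1-1/m}\le\frac{nd}{m-1}\le\frac{2nd}{m}.
$$
As $m'\le2n$, we get $y\le2n\sqrt d$. Hence $o=2sy\le8\sqrt d$.

{\bf Step 2:} Let $v_j:=s\|W\hat e_j\|^2$ and $v_j^*:=s\|W^*\hat e_j\|^2$. We show that
\begin{equation}\label{second}
(1-s)(1-w_j)+W(j,j)\le4\sqrt{v_jv_j^*}.
\end{equation}

By (\ref{tail}), the numbers $\Phi(i,j):=\EE_i(1-s)^{-\tau_j}>1$ are finite. Define
$$
K(i,j):=\frac{s\,\Phi(i,j)}{\Phi(j,j)-1}.
$$
Then $K$ has positive entries and $K(j,j)>s$. A first-step decomposition gives $(1-s)\Phi(i,j)=(Q\Phi)(i,j)-Q(i,j)(\Phi(j,j)-1)$, that is,
$$
(Q-(1-s)I)K=sQ .
$$
A left null vector of $Q-(1-s)I$ is therefore also a left null vector of $Q$, so it is zero. Consequently $K=s(Q-(1-s)I)^{-1}Q$. This matrix commutes with $Q$ and $\Pi$, and it is stochastic with invariant law $\mu$. Thus $K_0:=K-\Pi$ commutes with $W$, has norm at most one, and satisfies $Q_0K_0-(1-s)K_0=sQ_0$. We rewrite the last identity as
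$$
(1-s)(I-Q_0)K_0=-sQ_0(I-K_0).
$$
With $s':=s/(1-s)\le2s$, it follows that
$$
K_0=-s'W(I-K_0)=-s'W-s'^2\,W(I-K_0)W .
$$
Now take the $(j,j)$ entry and divide by $s'$. Since $K_0(j,j)>s(1-w_j)$ and $\|I-K_0\|\le2$, we obtain (\ref{second}).

{\bf Step 3:} We combine the estimates.

By (\ref{HW}), $v_j=s\mu_j{\rm Var}_\mu H(\cdot,j)$. This variance is at most $(\overline m_j-m_j)^2/4$. It is also at most $(\overline m_j-m_j)(\EE_\mu\tau_j-m_j)$. Hence
\begin{equation}\label{v0}
v_j\le w_jo_j^2/4,\qquad v_j\le o_j\big(W(j,j)+\ve_j\big).
\end{equation}
Let $u_j:=(w_j-1)^++\ve_j$. Since $w_jd_j=w_j-1+\ve_j\le u_j$, (\ref{osc}) gives $w_jo_j^2\le64u_j$, and so $o_j\le16\sqrt{u_j}$. By (\ref{second}), $W(j,j)+\ve_j\le u_j+2(v_j+v_j^*)$. Thus (\ref{v0}) implies
\begin{equation}\label{v1}
v_j\le16u_j,\qquad v_j\le16u_j^{3/2}+32\sqrt{u_j}\,(v_j+v_j^*).
\end{equation}
Put $\omega:=2^{-19}/92$. We claim that
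\begin{equation}\label{v2}
v_j\le32(w_j-1)^++46\omega(v_j+v_j^*)+46\omega^{-1}\ve_j^{3/2}{\bf 1}_{\{w_j\le2\}} .
\end{equation}
If $\ve_j\le(w_j-1)^+$, this follows from the first bound in (\ref{v1}). Otherwise $w_j\le2$ and $u_j\le2\ve_j$. In that case, use the first bound when $\ve_j>\omega^2$, and the second bound when $\ve_j\le\omega^2$.

Let $V:=s\|W\|_{\HS}^2=\sum_jv_j=\sum_jv_j^*$, and let $V_-$ be the sum of $v_j$ over the states with $w_j<1$. Summing (\ref{v2}) and using (\ref{excess}) and (\ref{32}), we get
$$
V\le32\Delta+2^{-19}V+CL,\qquad V_-\le2^{-19}V+CL .
$$
In particular, $V\le64\Delta+CL$. Finally, sum (\ref{second}) over the states with $w_j<1$. Lemma \ref{kemeny} and the Cauchy--Schwarz inequality give
$$
\frac\Delta2\le15L+4\sqrt{V_-V}\le15L+2^{10}V_-+2^{-8}V\le CL+3\cdot2^{-9}V\le CL+\frac38\Delta .
$$
Hence $\Delta\le CL$.
\end{proof}

We are ready for the main result of the paper.

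\begin{thm}\label{thm-main}
There is an absolute constant $C$ such that the following statements hold for every stochastic matrix $Q$ on $n$ states.
\begin{itemize}
\item[\rm (a)] $1-\gamma(Q)\ge e^{-1}(1-\kappa(Q))^{C}$. In particular, $\gamma(Q)\le1-1/e+C\kappa(Q)$.
\item[\rm (b)] If $\gamma(Q)>1-(1-1/n)^n$, then the invariant law satisfies $\sum_j|\mu_j-1/n|\le C\kappa(Q)$.
\end{itemize}
\end{thm}
\begin{proof}
In this proof, write $\gamma$ and $\kappa$ for $\gamma(Q)$ and $\kappa(Q)$. We may assume $\gamma>0$.

(a) Let $\kappa_0:=1/(8C_0)$. We distinguish two cases.

{\it Case 1: $\kappa\le\kappa_0$.} Then $n\ge1/\kappa\ge8$. Define $s\in[1/n,2/n]$ by $1/s=n(1-2C_0\kappa)$. We have $\sum_j(1-\mu_j/s)=2C_0L$, so the conclusion of Proposition \ref{rigid} fails. Therefore
$$
1-\gamma\ge(1-s)^n\ge\exp\Big(-\frac{n}{1/s-1}\Big)\ge\exp\Big(-\frac1{1-3C_0\kappa}\Big)\ge e^{-1-6C_0\kappa}.
$$
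The right side is at least $e^{-1}(1-\kappa)^{6C_0}$.

{\it Case 2: $\kappa>\kappa_0$.} We refine the eigenvalue argument of \cite{LL02}. Let $1,\lambda_2,\dots,\lambda_n$ be the eigenvalues of $Q$. By Schur's inequality, their squared moduli add up to at most $\|Q\|_{\HS}^2\le L$. For $|\lambda|\le1$ with $\lambda\ne1$,
$$
{\rm Re}\,\frac1{1-\lambda}=\frac12+\frac{1-|\lambda|^2}{2|1-\lambda|^2}\ge\frac12+\frac{1-|\lambda|^2}8 .
$$
Hence (\ref{HW}) gives
\begin{equation}\label{low}
\sum_j\mu_j\EE_\mu\tau_j={\rm tr}(I+W)=1+\sum_{k=2}^n\frac1{1-\lambda_k}\ge\frac{n+1}2+\frac{n-L}8 .
\end{equation}
By stationarity, $\PP_\mu(\tau_j=l)$ is nonincreasing in $l\ge1$. Thus $\PP_\mu(\tau_j>l)$ is convex in $l$, and it lies below its linear interpolation between the multiples of $n$. Summing over $l$ and using (\ref{tail}), which holds for every $Q$, we get
$$
\EE_\mu\tau_j\le\frac{n+1}2+n\sum_{k\ge1}\PP_\mu(\tau_j>kn)\le\frac{n+1}2+\frac{n(1-\gamma)}\gamma .
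$$
Comparison with (\ref{low}) yields $(1-\gamma)/\gamma\ge(1-\kappa)/8$, and so $1-\gamma\ge(1-\kappa)/9$. This is at least $e^{-1}(1-\kappa)^C$ as soon as $(1-\kappa_0)^{C-1}\le e/9$.

(b) If $n<8$, then $\kappa>1/8$ and the claim is trivial. Otherwise, apply Proposition \ref{rigid} with $s=1/n$ and note that $\sum_j|1-n\mu_j|=2\sum_j(1-n\mu_j)^+$.
\end{proof}

\begin{cor}\label{cor-game}
Every finite stochastic game with concentration coefficient $\kappa<1$ satisfies
$$
-\ln(1-\gamma)\le1+C\ln\frac1{1-\kappa}.
$$
In particular, if $\kappa\le1/2$, then condition (\ref{range}) requires $\theta nM_c<1+C\kappa$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm-main}(a) to $P^{\varphi,\psi}$ for a stationary pair attaining $\kappa$.
\end{proof}

\begin{rem}
Corollary 4.1 of \cite{CGGZ} replaces $\gamma$ by a coefficient $\eta$ that involves only the best target state. No such bound holds for $\eta$. If every row of $Q$ is the average of the uniform law and one fixed point mass, then $\kappa(Q)=1/n$ and $\eta\ge1-2^{-n}$.
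\end{rem}

\section{Examples of cyclic motion and energy storage}

The first two examples show that Theorem \ref{thm-main}(a) is sharp up to the constant $C$.

\begin{exm}\label{layers}
Split $n=km$ states into $m$ layers of size $k$, arranged in a cycle. At each step, move to a uniformly chosen state of the next layer. Then $\kappa(Q)=1/k$. In $n$ steps every layer receives exactly $k$ independent uniform visits. Comparing the power series of the logarithms, we get
$$
1-\gamma(Q)=\Big(1-\frac1k\Big)^k\le e^{-1}\Big(1-\frac1{2k}\Big).
$$
\end{exm}

\begin{exm}\label{skip}
On $\mathbb Z/n\mathbb Z$ with $n\ge3$, move by $+1$ with probability $p\ge1/2$ and by $+2$ otherwise. Then $\kappa(Q)=p$. The chain completes a full turn within $n$ steps. During the first turn it misses $j$ only if it jumps from $j-1$ to $j+1$. Hence $1-\gamma(Q)\le1-p$.
\end{exm}

\begin{prop}
For every $p\in(0,1)$, there are stochastic matrices $Q$ of arbitrarily large order with all entries at most $p$ and
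$$
1-\gamma(Q)\le e^{-1}(1-p)^{1/10}.
$$
\end{prop}
\begin{proof}
If $p\ge1-e^{-2}$, use Example \ref{skip} and the inequality $1-p\le e^{-1}(1-p)^{1/2}$. Otherwise, use Example \ref{layers} with $k=\lceil1/p\rceil\le2/p$. It gives $1-\gamma(Q)\le e^{-1-p/4}$. In this range $-\ln(1-p)\le5p/2$, so $e^{-p/4}\le(1-p)^{1/10}$.
\end{proof}

The last example shows why $\kappa$ averages the column maxima.

\begin{exm}
In the smart grid game of \cite[Section 5]{CGGZ}, the state is a storage level in $\{0,\dots,n-1\}$. It changes by the net purchase plus a random amount of generated energy, and is then truncated to this set. Let $\nu$ be the law of the generated energy. Truncation may make the transition probabilities to $0$ and $n-1$ large. All other transition probabilities are at most $\max_k\nu(k)$, so
$$
\kappa\le\max_k\nu(k)+2/n .
$$
Suppose that $\nu$ is obtained by discretizing a fixed bounded density, such as the normal density used in \cite{CGGZ}, and that the physical capacity is fixed. As the unit of energy is refined, $\kappa=O(1/n)$. By Corollary \ref{cor-game}, condition (\ref{range}) then admits only $\theta<(1+O(1/n))/(nM_c)$, whatever the admissible purchases and consumptions are.
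\end{exm}

\begin{thebibliography}{99}
\bibitem{AGNT} M. Akian, S. Gaubert, U. Naepels and B. Terver. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii--Mann iteration. arXiv:2305.02458, 2023.
\bibitem{AF} D. Aldous and J. A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.
\bibitem{BG14} A. Basu and M. K. Ghosh. Zero-sum risk-sensitive stochastic games on a countable state space. \emph{Stochastic Process. Appl.} 124 (2014), 961--983.
\bibitem{BR17} N. B\"auerle and U. Rieder. Zero-sum risk-sensitive stochastic games. \emph{Stochastic Process. Appl.} 127 (2017), 622--642.
\bibitem{CI14} K. Chatterjee and R. Ibsen-Jensen. The complexity of ergodic mean-payoff games. arXiv:1404.5734, 2014.
\bibitem{CGGZ} F. Chen, X. P. Guo, X. Guo and J. Zhang. Algorithms for zero-sum stochastic games with the risk-sensitive average criterion. arXiv:2505.04546, 2025.
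\bibitem{DPB} X. Duan, D. Paccagnan and F. Bullo. Stochastic strategies for robotic surveillance as Stackelberg games. \emph{IEEE Trans. Control Netw. Syst.} 8 (2021).
\bibitem{DK} Q. Dubroff and J. Kahn. Linear cover time is exponentially unlikely. \emph{Ann. Probab.} 53 (2025).
\bibitem{H12} J. J. Hunter. The role of Kemeny's constant in properties of Markov chains. arXiv:1208.4716, 2012.
\bibitem{IWK} I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{KS} J. G. Kemeny and J. L. Snell. \emph{Finite Markov Chains}. Van Nostrand, 1960.
\bibitem{KLO} T. Komorowski, C. Landim and S. Olla. \emph{Fluctuations in Markov Processes}. Springer, 2012.
\bibitem{LL02} M. Levene and G. Loizou. Kemeny's constant and the random surfer. \emph{Amer. Math. Monthly} 109 (2002), 741--745.
\bibitem{NP} A. Nachmias and Y. Peres. The local limit of uniform spanning trees. \emph{Probab. Theory Related Fields} 182 (2022).
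\bibitem{NPZ} J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.
\bibitem{S53} L. S. Shapley. Stochastic games. \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953), 1095--1100.
\end{thebibliography}
\end{document}
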